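# Minimax Power of the Reflected Jensen–Shannon Test via Laplace Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples can be compared by joining them with a stochastic interpolant and measuring the Jensen–Shannon divergence between its marginals at times $t$ and $1-t$. English, Fukumizu and Suzuki (2026) proved that, with a narrow-plus-broad noise, the resulting permutation test attains the minimax separation rate $n^{-2s/(4s+d)}$ for Sobolev smoothness $s>3d/4$. We give a short proof for the same test. A Laplace representation of the divergence locates the centre of the statistic, and a gradient bound derived from that representation controls its fluctuations. The only external tool is the Efron–Stein inequality, together with its exponential form. The argument covers every $s>d/4$, needs only $O(n)$ Monte Carlo points, and gives the adaptive rate of rank fusion without a second analysis.

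**Keywords:** two-sample testing, stochastic interpolants, permutation tests, Jensen–Shannon divergence, Laplace transform, minimax separation rates

## 1 Introduction

To weigh a letter on a scale that carries a heavy tray, one does not need the weight of the tray. It is enough that the tray contributes equally to the readings with and without the letter. A permutation test works in the same way: its statistic may have a large bias, provided that the observed and the relabelled data share it.

The test of English, Fukumizu and Suzuki (2026), henceforth EFS, is an example. With $n$ observations per group and noise scale $h$, its statistic has a bias of order $1/(nh^d)$, while the signal to be detected has the smaller order $1/(nh^{d/2})$. EFS cancel the bias by approximating the statistic with a quadratic form. This takes sup-norm control of a random denominator, covariance-operator bounds, Hoeffding decompositions, fourth moments of balanced signs and several remainder estimates. The approximation error causes the restriction $s>3d/4$. Adaptation takes a second quadratic form and a concentration inequality on the multislice.

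Our starting point is that the bias can be computed. After the observations carrying the small interpolation coefficient are averaged out, the two marginals are independent sums of independent terms. The divergence is an integral of exponentials of these sums, so its expectation factorises. The result is a squared signal plus a baseline that hardly depends on the labels.

**Contributions:** **(i)** We prove the minimax theorem of EFS (their Theorem 4.7), including its level and Monte Carlo statements, with none of the machinery listed above (Theorem 4.3). **(ii)** The proof extends the range to $s>d/4$ and lowers the sufficient number of integration points from order $n^{8s/(4s+d)}$ to order $n$. **(iii)** The same finite-sample bound gives their adaptive theorem (their Theorem 4.22; our Theorem 4.8).

Section 5 records where the ingredients come from.

## 2 Preliminaries

### 2.1 Stochastic Interpolants

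Write $g^{[c]}(x)=c^{-d}g(x/c)$ and $B_L=\{x\in\mathbb R^d:|x|\le L\}$. A stochastic interpolant (Albergo et al., 2025) is a process $x_t=\alpha_tx_0+\beta_tx_1+\gamma_tz$ with independent $x_0,x_1,z$. We take a symmetric schedule, meaning $\alpha_{1-t}=\beta_t$ and $\gamma_{1-t}=\gamma_t$. For $h\in(0,1]$ and $\sigma>0$, EFS call $t\in(0,1/2)$ an *$(h,\sigma)$-channel* if $\gamma_t=h$ and the coefficients $\alpha=\alpha_t$, $\beta=\beta_t$ satisfy
$$\alpha\ge\tfrac12,\qquad 0<\beta\le 2h/\sigma,\qquad \alpha+\beta\le1 .$$

Their noise design consists of $\lambda\in(0,1)$ and two $C_c^1$ probability densities: $k$, supported in $B_1$, and $K$, equal to $c_K>0$ on $B_{2L+1}$. The law of $z$ is chosen so that $hz$ has density
$$W_h=(1-\lambda)k_h+\lambda K,\qquad k_h=k^{[h]} .$$
Put $\Omega=B_{L+1}$ and $m_0=\lambda c_K$. For every $y\in B_L$,
$$W_h(x-y)=\begin{cases}m_0+(1-\lambda)k_h(x-y),&x\in\Omega,\\ \lambda K(x-y),&x\notin\Omega .\end{cases}\tag{1}$$

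### 2.2 Two-Sample Testing over Smoothness Classes

We observe independent i.i.d. samples of size $n$ from $\rho_0$ and from $\rho_1$, and test $\rho_0=\rho_1$. The class $\mathcal C_s(L,M,R)$ consists of the pairs of densities that are supported in $B_L$, are bounded by $M$, and satisfy $\|\rho_0-\rho_1\|_{H^s}\le R$. Here
$$\|g\|_{H^s}^2=(2\pi)^{-d}\int(1+|\xi|^2)^s|\widehat g(\xi)|^2\,d\xi,\qquad \widehat g(\xi)=\int e^{-\mathrm i\xi\cdot x}g(x)\,dx .$$

**Notation:** Let $f=\rho_0-\rho_1$, $\mu=(\rho_0+\rho_1)/2$ and $\omega=\|f\|_2$. On the class, $\|f\|_1\le|B_L|^{1/2}\omega$ and $\omega^2\le2M$. The constants $C$ and those in $O(\cdot)$ may vary between occurrences, and depend only on $d,s,L,M,R,\lambda,k,K$.

## 3 The Reflected Jensen–Shannon Test

### 3.1 The Empirical Statistic

A *labelling* splits the $2n$ observations into groups $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$. The interpolant between the two groups has the following marginals at times $t$ and $1-t$:
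$$p_+(x)=\frac1{n^2}\sum_{i,j}W_h(x-\alpha X_i-\beta Y_j),\qquad p_-(x)=\frac1{n^2}\sum_{i,j}W_h(x-\alpha Y_j-\beta X_i).$$
The statistic is their Jensen–Shannon divergence,
$$T=\int\phi(p_+,p_-)\,dx,\qquad \phi(p,q)=\frac p2\log\frac{2p}{p+q}+\frac q2\log\frac{2q}{p+q}.$$

Let $\widehat\mu$ be the pooled empirical measure and put $q_N=\widehat\mu^{[\alpha]}*\widehat\mu^{[\beta]}*W_h$. The Monte Carlo statistic $T_{\rm mc}$ averages $\phi(p_+,p_-)/q_N$ over $J$ i.i.d. draws from $q_N$, which are shared by all labellings. Keeping only the cross pairs in $q_N$ shows that
$$q_N\ge(p_++p_-)/4 .\tag{2}$$

### 3.2 Calibration by Permutation

Row $0$ is the observed labelling, and rows $1,\dots,B$ are independent uniform labellings. Let $T^b$ be the statistic, exact or Monte Carlo, on row $b$. The *rank* of an entry in a list is the fraction of entries that are at least as large. The p-value $\widehat p$ is the rank of $T^0$ in $(T^0,\dots,T^B)$, and the test rejects if $\widehat p\le\kappa$.

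For every list and every $y\ge0$,
$$\text{at most a fraction } y \text{ of the entries have rank at most } y,\tag{3}$$
because the rank of the smallest such entry counts all of them. Under the null, the rows are exchangeable given the unordered pooled sample and the integration points. Averaging (3) therefore gives $\mathbb P(\widehat p\le\kappa)\le\kappa$ for all $n$, $B$ and $J$.

## 4 Power Guarantees

### 4.1 Elementary Facts

**Lemma 4.1 (Laplace representation).** *The function $\phi$ is convex in each argument, and for $p,q>0$,*
$$\phi(p,q)=\frac14\int_0^\infty\big(e^{-\theta p}-e^{-\theta q}\big)^2\,\frac{d\theta}{\theta^2},\tag{4}$$
$$p\,(\partial_p\phi)^2\le\phi/2 .\tag{5}$$
*For all nonnegative arguments,*
$$\Big|\sqrt{2\phi(p,q)}-\sqrt{2\phi(p',q')}\Big|\le\big|\sqrt p-\sqrt{p'}\big|+\big|\sqrt q-\sqrt{q'}\big| .\tag{6}$$
*In particular, $\phi(p,q)\le(\sqrt p-\sqrt q)^2/2$.*

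*Proof.* Both sides of (4) vanish at $p=q$. Their derivatives in $p$ are
$$\frac12\log\frac{2p}{p+q}\qquad\text{and}\qquad\frac12\int_0^\infty e^{-\theta p}\,\frac{e^{-\theta q}-e^{-\theta p}}{\theta}\,d\theta,$$
which agree by Frullani's integral. The first expression increases in $p$, which gives convexity. The Cauchy–Schwarz inequality applied to the second gives (5). For $p\ne q$, (5) says that $|\partial_p\sqrt{2\phi}|\le\partial_p\sqrt p$. Integration, symmetry and continuity give (6). ∎

We quote one result: the Efron–Stein inequality and its exponential form.

**Lemma 4.2 (Boucheron, Lugosi and Massart, 2003, Proposition 1 and Corollary 3).** *Let $Z$ be a bounded function of finitely many independent random variables. Let $Z^{(i)}$ be its value when the $i$th variable is replaced by an independent copy, and let $\mathbb E'$ denote expectation over the copies. If $\sum_i\mathbb E'(Z-Z^{(i)})_+^2\le\Gamma$ almost surely for a constant $\Gamma$, then*
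$$\operatorname{Var}Z\le\Gamma,\qquad \mathbb P\big(Z>\mathbb EZ+2\sqrt{\Gamma\ell}\big)\le e^{-\ell}\quad\text{for all }\ell>0 .$$

### 4.2 Minimax Optimality

Define the amplitude threshold
$$\sigma_0=\max\big\{2L,\ 32L\sqrt{M|B_L|}\,\|\nabla k\|_1\big\},$$
which depends only on $d,L,M$ and $k$.

**Theorem 4.3 (Minimax rate).** *Fix $s>d/4$, $L,M,R>0$, a noise design, $\kappa,\delta\in(0,1)$, and $B$ with $\kappa(B+1)\ge1$. Let $\sigma\ge\sigma_0$ and $h_n\asymp n^{-2/(4s+d)}$, and run the test at an $(h_n,\sigma)$-channel. It has level $\kappa$ for every $n$. There are $C_*$ and $n_*$ such that, for all $n\ge n_*$,*
$$\sup\Big\{\mathbb P(\widehat p>\kappa):\ (\rho_0,\rho_1)\in\mathcal C_s(L,M,R),\ \ \omega\ge C_*n^{-2s/(4s+d)}\Big\}\le\delta .$$
*The same holds for the Monte Carlo statistic whenever $J\ge n/\kappa$.*

EFS assume $s>3d/4$ and $J\ge C'n^{8s/(4s+d)}\log\{2(B+1)/(\kappa\delta)\}$. Since $8s/(4s+d)>1$, Theorem 4.3 contains their statement.

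**Proof idea:** Put $v=1/(nh^d)$. All rows share a baseline $\bar T=O(v)$. The observed row is centred above it by an amount of order $\omega^2$, and a permuted row is centred essentially at it. On each row, the square root of the divergence over $\Omega$ fluctuates by $O(n^{-1/2})$. Near the baseline, the divergence itself thus fluctuates by $O(\sqrt{v/n})=O(1/(nh^{d/2}))$, and the test succeeds once $\omega^2$ dominates this scale and the smoothing bias $h^{2s}$.

### 4.3 Proof of the Minimax Upper Bound

**Setting:** Fix a pair in the class and an $(h,\sigma)$-channel with $\sigma\ge\sigma_0$ and $v=1/(nh^d)\le1$. Until Section 4.3.4, fix also the assignment of observation indices to groups. The $X_i$ and $Y_j$ are then independent, each with density $\rho_0$ or $\rho_1$. The average densities of the $X_i$ and of the $Y_j$ are, respectively,
$$\mu_+=\mu+af/2,\qquad \mu_-=\mu-af/2,$$
where $n(1+a)/2$ is the number of $X_i$ drawn from $\rho_0$. The observed row has $a=1$. For a uniform labelling, the hypergeometric variance gives $\mathbb Ea^2=1/(2n-1)$.

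Split $T=T_\Omega+T_{\rm out}$ into the integrals over $\Omega$ and its complement. On $\Omega$, define $\widetilde p_+=\mathbb E[p_+\mid X]$ and $\widetilde p_-=\mathbb E[p_-\mid Y]$. By (1),
$$\widetilde p_+=m_0+\frac1n\sum_ig_+(\cdot-\alpha X_i),\qquad \widetilde p_-=m_0+\frac1n\sum_jg_-(\cdot-\alpha Y_j),\qquad g_\pm=(1-\lambda)\,\mu_\mp^{[\beta]}*k_h .$$
These two random functions are independent. We compare $T_\Omega$ with
$$\widetilde T=\int_\Omega\phi(\widetilde p_+,\widetilde p_-)\,dx .$$

The densities of $\alpha X_i$ and $\alpha Y_j$ are at most $2^dM$. The kernels $g_\pm$ have mass $1-\lambda$, take values in $[0,\|k\|_\infty h^{-d}]$, and are supported in $B_{\beta L+h}\subseteq B_{2h}$. They also satisfy
$$\|g_+-g_-\|_2\le C\omega h^{-d/2},\qquad \|g_+-g_-\|_1\le\frac{(1-\lambda)|a|\,\omega}{16\sqrt M}.\tag{7}$$
Indeed, since $\int f=0$,
$$g_--g_+=(1-\lambda)\,a\int f(y)\,\big[k_h(\cdot-\beta y)-k_h\big]\,dy .$$
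For $y\in B_L$, the bracket has $L^2$ norm at most $2\|k\|_2h^{-d/2}$ and $L^1$ norm at most $\beta L\|\nabla k\|_1/h\le2L\|\nabla k\|_1/\sigma_0$. Together with $\|f\|_1\le|B_L|^{1/2}\omega$, this gives (7).

#### 4.3.1 The Mean

**Lemma 4.4 (Baseline plus signal).** *There is a number $\bar T\in[0,Cv]$, the same for all labellings, such that*
$$\mathbb E\widetilde T=\bar T+S(a)+O(v\omega^2+1/n),\qquad 0\le S(a)\le Ca^2\omega^2 .$$
*If $2\|k\|_\infty v\le1$ and $\omega\ge2R(4h)^s$, then $S(1)\ge c_1\omega^2$, where $c_1>0$ depends only on $d,M,\lambda,c_K$.*

*Proof.* *Step 1: factorise the expectation.* For $\theta>0$, define the scalar functions
$$\chi(y)=\frac n2\big(1-e^{-2\theta y/n}\big),\qquad \eta(y)=\frac n2\big(1-e^{-\theta y/n}\big)^2,$$
so that $\chi(y)+\eta(y)=n(1-e^{-\theta y/n})$. On $[0,\|k\|_\infty h^{-d}]$,
$$0\le\chi'\le\theta,\qquad 0\le\eta'\le C\theta^2v,\qquad |\chi''|,\,|\eta''|\le2\theta^2/n .\tag{8}$$
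Put
$$U_\pm=\mu_\pm^{[\alpha]}*\chi(g_\pm),\qquad V_\pm=\mu_\pm^{[\alpha]}*\eta(g_\pm),\qquad U=U_++U_-,\qquad V=V_++V_- .$$
These functions are nonnegative and supported in $\Omega$.

Fix $x\in\Omega$ and let $y_i=\mathbb E[1-e^{-\theta g_+(x-\alpha X_i)/n}]\in[0,1]$. Then $y_i\le2^dM\theta/n$ and $\sum_iy_i=U_+(x)+V_+(x)$. By independence and the inequality $|\prod_i(1-y_i)-\prod_ie^{-y_i}|\le\sum_iy_i^2$,
$$\mathbb Ee^{-\theta(\widetilde p_+-m_0)}=e^{-U_+-V_+}+O(\theta^2/n).$$
The same calculation at $2\theta$ gives $\mathbb Ee^{-2\theta(\widetilde p_+-m_0)}=e^{-2U_+}+O(\theta^2/n)$, and both formulas have analogues for $\widetilde p_-$. Expand the square in (4) and use the independence of $\widetilde p_+$ and $\widetilde p_-$. The resulting main term $e^{-2U_+}+e^{-2U_-}-2e^{-U-V}$ regroups to give
$$\mathbb E\widetilde T=\int_0^\infty\frac{e^{-2\theta m_0}}{4\theta^2}\int_\Omega\Big\{\big(e^{-U_+}-e^{-U_-}\big)^2+2e^{-U}\big(1-e^{-V}\big)\Big\}\,dx\,d\theta+O(1/n).\tag{9}$$
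Let $S(a)$ be the contribution of the first term in braces.

*Step 2: the second term is almost free of the labels.* The average $g=(g_++g_-)/2$ does not depend on $a$. Neither do
$$U_*=2\mu^{[\alpha]}*\chi(g),\qquad V_*=2\mu^{[\alpha]}*\eta(g)\le C\theta^2v .$$
Let $\bar T$ be the contribution of the second term in (9) with $(U_*,V_*)$ in place of $(U,V)$. Then $0\le\bar T\le Cv$.

For $\psi=\chi$ and $\psi=\eta$ respectively, the differences $U-U_*$ and $V-V_*$ equal
$$\mu^{[\alpha]}*\big[\psi(g_+)+\psi(g_-)-2\psi(g)\big]+\frac a2\,f^{[\alpha]}*\big[\psi(g_+)-\psi(g_-)\big].$$
The $L^1$ norm of this function is at most
$$\sup|\psi''|\,\|g_+-g_-\|_2^2+\sup|\psi'|\,\|f\|_1\|g_+-g_-\|_1 .$$
By (7) and (8), therefore, $\|U-U_*\|_1\le C(\theta+\theta^2)\omega^2$ and $\|V-V_*\|_1\le C\theta^2v\omega^2$. Hence
$$\big\|e^{-U}(1-e^{-V})-e^{-U_*}(1-e^{-V_*})\big\|_1\le\|V-V_*\|_1+\|V_*\|_\infty\|U-U_*\|_1\le C\theta^2(1+\theta^2)\,v\omega^2 .$$
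The second term in (9) thus contributes $\bar T+O(v\omega^2)$.

*Step 3: the size of the signal.* Write
$$U_+-U_-=a\,f^{[\alpha]}*\chi(g_+)+\mu_-^{[\alpha]}*\big[\chi(g_+)-\chi(g_-)\big],\tag{10}$$
and put $H=\alpha^{-d/2}(1-\lambda)\theta\omega$. By Young's inequality, (7), (8) and $\|\mu_-\|_2\le\sqrt M$, the two terms have $L^2$ norms at most $|a|H$ and $|a|H/16$. This gives $S(a)\le Ca^2\omega^2$.

Now assume the two additional hypotheses, and take $a=1$ and $\theta\le1$. Since $2\theta g_+/n\le1$, the function $w=\chi(g_+)$ satisfies $w\ge\theta g_+/2$. It is supported in $B_{2h}$, so
$$|\widehat w(\xi)|\ge\cos(1)\,\|w\|_1\ge(1-\lambda)\theta/4\qquad\text{for }|\xi|\le1/(2h).$$
Plancherel's identity, $\alpha\ge1/2$ and the Sobolev bound give
$$\|f^{[\alpha]}*w\|_2^2\ge\frac{H^2}{16\,\omega^2}\int_{|\xi|\le1/(4h)}|\widehat f(\xi)|^2\frac{d\xi}{(2\pi)^d}\ge\frac{H^2}{16\,\omega^2}\big\{\omega^2-R^2(4h)^{2s}\big\}\ge\frac{H^2}{64}.$$
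By (10), $\|U_+-U_-\|_2\ge H/8-H/16=H/16$. Also $U_\pm\le2^dM$, so $|e^{-U_+}-e^{-U_-}|\ge e^{-2^dM}|U_+-U_-|$. Integrating over $\theta\in(0,1]$ yields $S(1)\ge c_1\omega^2$. ∎

#### 4.3.2 Fluctuations on the Core

**Lemma 4.5 (Concentration of the square root).** *For every $\ell\ge1$,*
$$\mathbb P\Big(\sqrt{T_\Omega}>\sqrt{\mathbb E\widetilde T}+C\sqrt{\ell/n}\Big)\le3e^{-\ell}+Cv,\qquad \mathbb P\Big(\sqrt{T_\Omega}<\sqrt{\mathbb E\widetilde T}-C\sqrt{\ell/n}\Big)\le\frac3\ell+Cv .$$

*Proof.* *Step 1: concentration of $Z=\widetilde T^{1/2}$.* Let $D=\partial_p\phi(\widetilde p_+,\widetilde p_-)$, and replace $X_i$ by an independent copy $X_i'$. By convexity,
$$\widetilde T-\widetilde T^{(i)}\le\frac1n\int_\Omega|D|\,\big\{g_+(\cdot-\alpha X_i)+g_+(\cdot-\alpha X_i')\big\}.$$
The function in braces has mass at most $2$. Apply Cauchy–Schwarz, average over $X_i'$ and sum over $i$. Then $\widetilde p_+\ge m_0$ and (5) give
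$$\sum_i\mathbb E'\big(\widetilde T-\widetilde T^{(i)}\big)_+^2\le\frac2n\int_\Omega D^2\,(\widetilde p_++2^dM)\le\frac Cn\int_\Omega\widetilde p_+D^2\le\frac Cn\,\widetilde T .$$
The same bound holds for the $Y_j$. We have $(Z-Z^{(i)})_+\le(\widetilde T-\widetilde T^{(i)})_+/Z$ when $Z>0$, and the left side vanishes when $Z=0$. So Lemma 4.2 applies to $Z$ with $\Gamma=C/n$. In particular,
$$0\le\sqrt{\mathbb E\widetilde T}-\mathbb EZ\le\sqrt{\operatorname{Var}Z}\le C/\sqrt n .$$
The two claimed bounds therefore hold with $Z$ in place of $\sqrt{T_\Omega}$. The failure probabilities are $e^{-\ell}$, by Lemma 4.2, and $1/\ell$, by Chebyshev's inequality.

*Step 2: return to $T_\Omega$.* By (6), the floor $m_0$ and Minkowski's inequality,
$$\big|\sqrt{T_\Omega}-Z\big|\le C(E_++E_-),\qquad E_\pm=\|p_\pm-\widetilde p_\pm\|_{L^2(\Omega)} .$$
Let $G=n^{-1}\sum_ik_h(\cdot-\alpha X_i)$. Since $\|\mathbb EG\|_2^2\le2^dM$ and $\mathbb E\|G-\mathbb EG\|_2^2\le\|k\|_2^2\,v$, we have $\|G\|_2\le C$ except with probability $Cv$. Condition on such an $X$.

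On $\Omega$, the difference $p_+-\widetilde p_+$ is then the centred average of the $n$ independent functions $(1-\lambda)G(\cdot-\beta Y_j)$, each of $L^2$ norm at most $C$. So $E_+$ has conditional mean at most $C/\sqrt n$, and changing one $Y_j$ moves it by at most $C/n$. By Lemma 4.2, $E_+\le C\sqrt{\ell/n}$ except with probability $e^{-\ell}$. The same holds for $E_-$, and a union bound finishes the proof. ∎

#### 4.3.3 The Exterior

**Lemma 4.6 (Exterior contribution).** $\mathbb ET_{\rm out}\le C(a^2+1/n)$.

*Proof.* Let $q_*=\mu^{[\alpha]}*\mu^{[\beta]}*W_h$, a probability density supported in a fixed ball. Since $|\mu_\pm-\mu|\le|a|\mu$, we have $|\mathbb Ep_\pm-q_*|\le3|a|q_*$. In particular, the set where $q_*=0$ contributes nothing.

Off $\Omega$, each of the $n^2$ kernels in $p_\pm$ is at most $\|K\|_\infty$ by (1), and is independent of all but $2n-1$ of them. Thus $\operatorname{Var}p_\pm\le2\|K\|_\infty\mathbb Ep_\pm/n\le Cq_*/n$. By Lemma 4.1,
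$$\mathbb E\phi(p_+,p_-)\le\sum_\pm\mathbb E\big(\sqrt{p_\pm}-\sqrt{q_*}\big)^2\le\sum_\pm\frac{\mathbb E(p_\pm-q_*)^2}{q_*}\le18a^2q_*+\frac Cn .$$
Integrate over $\{q_*>0\}\setminus\Omega$. ∎

#### 4.3.4 Completion of the Power Proof

**Proposition 4.7 (Power of one channel).** *Fix $s,L,M,R>0$, a noise design and $\delta\in(0,1)$. There is $A\ge1$, depending only on these and on $d$, with the following property. Suppose that $\sigma\ge\sigma_0$, $1/(B+1)\le u\le1$, $(\rho_0,\rho_1)\in\mathcal C_s(L,M,R)$, and*
$$nh^d\ge\frac Au,\qquad \omega^2\ge A\Big(h^{2s}+\frac{\sqrt{\log(e/u)}}{nh^{d/2}}+\frac1{nu}\Big).\tag{11}$$
*Then $\mathbb P(\widehat p>u)\le\delta$ at every $(h,\sigma)$-channel. This holds for the exact statistic, and for the Monte Carlo statistic if $J\ge n/u$.*

*Proof.* The constants $C$ below do not depend on $A$. For large $A$, (11) implies all hypotheses of Lemma 4.4. Put $\Delta=c_1\omega^2/5$ and $\ell=\sqrt A\log(e/u)$. Since $\log(e/u)\le1/u$,
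$$v\le u/A,\qquad \ell/n\le A^{-1/2}\omega^2,\qquad \sqrt{v\ell/n}\le A^{-3/4}\omega^2,\qquad e^{-\ell}\le uA^{-1/2}.$$

*Step 1: separate the rows.* Square the bounds of Lemma 4.5 and substitute Lemma 4.4, noting that $\mathbb E\widetilde T\le C(v+\omega^2)$. Outside the respective failure events, $T_\Omega$ deviates from $\bar T+S(a)$ by at most
$$C\Big(\sqrt{(v+\omega^2)\ell/n}+\ell/n+v\omega^2\Big)\le CA^{-1/4}\omega^2,$$
which is at most $\Delta$ for large $A$.

On the observed row, $S(1)\ge5\Delta$ and $T_{\rm out}\ge0$. On a permuted row, Lemmas 4.4 and 4.6 and $\mathbb Ea^2\le1/n$ give $\mathbb E[S(a)+T_{\rm out}]\le C/n$. So $S(a)+T_{\rm out}>\Delta$ has probability at most $C/(n\omega^2)\le Cu/A$. For the exact statistic, we conclude that
$$\mathbb P(T^0<\bar T+4\Delta)\le CA^{-1/2},\qquad \mathbb P(T^1>\bar T+2\Delta)\le CuA^{-1/2}.\tag{12}$$

*Step 2: count exceedances.* Let $T_*=\bar T+3\Delta$. If $\widehat p>u$, then at least $\lfloor u(B+1)\rfloor\ge uB/2$ permuted rows have $T^b\ge T^0$. By Markov's inequality,
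$$\mathbb P(\widehat p>u)\le\mathbb P(T^0\le T_*)+\frac2u\,\mathbb P(T^1\ge T_*)\le CA^{-1/2}.\tag{13}$$

*Step 3: Monte Carlo integration.* By (2) and $\phi(p,q)\le(p+q)/2$, the summands of $T_{\rm mc}$ lie in $[0,2]$. Given the data and the labelling, $T_{\rm mc}$ therefore has mean $T$ and variance at most $2T/J$. Suppose that $|T-T_*|\ge\Delta$. By Chebyshev's inequality, the probability that $T_{\rm mc}$ fails to lie strictly on the same side of $T_*$ as $T$ is at most
$$\frac{2T}{J(T-T_*)^2}\le\frac2J\Big(\frac{T_*}{\Delta^2}+\frac1\Delta\Big)\le\frac CJ\Big(\frac v{\omega^4}+\frac1{\omega^2}\Big)\le\frac{Cn}{AJ}\le\frac{Cu}A .$$
Here we used $\omega^4\ge A^2v/n$ and $\omega^2\ge A/n$, both from (11). Together with (12), this shows that (13) also holds for the Monte Carlo scores. Choose $A$ so that $CA^{-1/2}\le\delta$. ∎

*Proof of Theorem 4.3.* The level was proved in Section 3.2. Apply Proposition 4.7 with $u=\kappa$ and $h=h_n$. Since $s>d/4$, we have $nh_n^d\to\infty$. Each of the three terms in the second condition of (11) is at most a constant multiple of $n^{-4s/(4s+d)}$. So (11) holds once $C_*$ and $n$ are large. ∎

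### 4.4 Adaptation by Rank Fusion

Fix $s_0\ge d/4$, a temperature $\tau>0$, and a finite set $\mathcal N$ of noise designs, at least one of which has the form in Section 2.1. Put
$$\sigma_n=8+\log n,\qquad j_n=\Big\lceil\frac{2\log_2n}{4s_0+d}\Big\rceil,\qquad C_n=|\mathcal N|(j_n+1).$$
For each design and each $h\in\{2^{-j}:0\le j\le j_n\}$, take an $(h,\sigma_n)$-channel. The choice $s_0=3d/4$ gives exactly the grid of EFS.

All $C_n$ channels use the same $B=B_n$ relabellings. Let $r_{bc}$ be the rank of row $b$ in channel $c$, and set
$$\Lambda_b=C_n^{-1}\sum_cr_{bc}^{-\tau}.$$
The fused p-value $\widehat p_{\rm fuse}$ is the rank of $\Lambda_0$ in $(\Lambda_0,\dots,\Lambda_B)$. As in EFS, define
$$\mathcal A=(B+1)^{\tau-1}\sum_{j=1}^{B+1}j^{-\tau}\ge1,\qquad u_n=\max\Big\{\Big(\frac{\kappa}{C_n\mathcal A}\Big)^{1/\tau},\ \kappa\,C_n^{-1-1/\tau}\Big\}.$$

**Theorem 4.8 (Adaptive rate).** *Let $\kappa,\delta\in(0,1)$ and suppose that $u_n(B_n+1)\ge1$. The test that rejects when $\widehat p_{\rm fuse}\le\kappa$ has level $\kappa$ for every $n$. For all $s>s_0$ and $M,R>0$, there are $A_s$ and $n_s$ such that $\mathbb P(\widehat p_{\rm fuse}>\kappa)\le\delta$ whenever $n\ge n_s$, $(\rho_0,\rho_1)\in\mathcal C_s(L,M,R)$ and*
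$$\omega\ge A_s\big(\sqrt{\log\log n}/n\big)^{2s/(4s+d)} .$$
*The same holds with Monte Carlo integration if, for a fixed $\varepsilon>0$, each channel of bandwidth $h$ uses at least $\min\{n/u_n,\ \varepsilon n^2h^d\}$ points.*

The permutation and integration budgets in the adaptive theorem of EFS satisfy these conditions.

*Proof.* Under the null the $\Lambda_b$ are exchangeable, so (3) gives the level.

Next, (3) shows that the $j$th smallest rank in a channel is at least $j/(B+1)$. So the average of the $\Lambda_b$ is at most $\mathcal A$, and $\widehat p_{\rm fuse}\le\mathcal A/\Lambda_0$. Also, a row with $\Lambda_b\ge\Lambda_0$ has rank at most $\Lambda_0^{-1/\tau}$ in some channel, so (3) gives $\widehat p_{\rm fuse}\le C_n\Lambda_0^{-1/\tau}$. Since $\Lambda_0\ge r_{0c}^{-\tau}/C_n$, these two bounds show that the test rejects as soon as $r_{0c}\le u_n$ for one channel $c$.

Let $h_*=(\sqrt{\log\log n}/n)^{2/(4s+d)}$. For large $n$ we have $\sigma_n\ge\sigma_0$ and, because $s>s_0$, the grid contains some $h\in(h_*/2,h_*]$. Let $c$ be the narrow-plus-broad channel at this bandwidth. Its p-value is $r_{0c}$.

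Since $1/u_n\le C_n^{1+1/\tau}/\kappa$ is bounded by a power of $\log n$, we have
$$\log(e/u_n)\lesssim\log\log n,\qquad u_nnh^d\to\infty,\qquad \frac1{nu_n}=o(h_*^{2s}).$$
Moreover, $\sqrt{\log\log n}/(nh_*^{d/2})=h_*^{2s}$. Hence (11) holds with $u=u_n$ when $\omega\ge A_sh_*^s$ and $A_s$ and $n$ are large. Eventually $\varepsilon n^2h^d\ge n/u_n$ as well. Proposition 4.7 gives $\mathbb P(r_{0c}>u_n)\le\delta$. ∎

## 5 Related Work

**The original analysis:** The test, the noise design, rank fusion and both theorems for $s>3d/4$ are due to EFS, and theirs is the only earlier proof known to us. We have kept, and proved again, several of their elementary steps:

- the frequency cutoff and translation bound of their Lemma 4.4, used in (7) and in Step 3 of our Lemma 4.4;
- the count of overlapping pairs in their Lemma 4.9, used for the exterior;
- the conditioning on the assignment of indices in their Lemmas 4.10 and 4.17;
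- the rank-counting arguments of their Lemma 3.10, Theorem 3.11 and Lemma 4.21.

The decoupled statistic $\widetilde T$, formula (9) and Lemma 4.5 take the place of their comparison with quadratic forms.

**Minimax testing:** The rate $n^{-2s/(4s+d)}$ goes back to Ingster (1993). Kim et al. (2022) and Schrab et al. (2023) obtain it, and adaptive versions of it, for permutation and kernel tests with quadratic statistics. The matching lower bound for $\mathcal C_s(L,M,R)$ is a separate result (EFS, Theorem 4.8), which we neither use nor reprove.

**Expectation gaps:** For discrete distributions, Diakonikolas et al. (2018, 2021) analyse non-quadratic statistics by bounding a gap between expectations and then applying a general concentration inequality. Our proof follows this plan. Closest in method is the work of Canonne and Sun (2022), who simplify such a gap computation by writing an expected absolute value as an integral of a characteristic function. Moon et al. (2018) apply the Efron–Stein inequality to kernel plug-in estimates of divergences.

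**Integral representations:** The square root of the Jensen–Shannon divergence is a metric (Endres and Schindelin, 2003) that embeds in a Hilbert space (Fuglede and Topsøe, 2004). Briët and Harremoës (2009) prove the embedding through Laplace integrals, and (4) is an explicit form of that known fact. Merhav and Sason (2020) use such representations to turn expected logarithms and entropies into moment generating functions.

## 6 Discussion

The power of the reflected Jensen–Shannon test follows from two consequences of the identity (4). The mean of the decoupled statistic splits into a common baseline and a signal, and the squared gradient of the statistic is bounded by the statistic itself. The random denominator of the divergence never has to be estimated. The upper tail in Lemma 4.5 is exponential up to a polynomially small term, so one proposition serves both a fixed level and the shrinking level needed for adaptation.

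**Limitations and open questions:** The condition $s>d/4$ says that $nh_n^d\to\infty$, and we make no claim for smaller $s$. The floor $m_0>0$ is used in Lemmas 4.4 and 4.5, so the sharp rate for purely Gaussian noise, left open by EFS, is not settled here. The constants have not been optimised.

## References

M. S. Albergo, N. M. Boffi and E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. *Journal of Machine Learning Research*, 26, 2025.

S. Boucheron, G. Lugosi and P. Massart. Concentration inequalities using the entropy method. *The Annals of Probability*, 31(3):1583–1614, 2003.

J. Briët and P. Harremoës. Properties of classical and quantum Jensen–Shannon divergence. *Physical Review A*, 79:052311, 2009. arXiv:0806.4472.

C. L. Canonne and Y. Sun. Optimal closeness testing of discrete distributions made (complex) simple. arXiv:2204.12640, 2022.

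I. Diakonikolas, T. Gouleakis, J. Peebles and E. Price. Sample-optimal identity testing with high probability. In *ICALP*, 2018. arXiv:1708.02728.

I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles and E. Price. Optimal testing of discrete distributions with high probability. In *STOC*, 2021. arXiv:2009.06540.

D. M. Endres and J. E. Schindelin. A new metric for probability distributions. *IEEE Transactions on Information Theory*, 49(7):1858–1860, 2003.

E. English, K. Fukumizu and T. Suzuki. Two-sample testing via generative processes. arXiv:2610.08277, 2026.

B. Fuglede and F. Topsøe. Jensen–Shannon divergence and Hilbert space embedding. In *IEEE International Symposium on Information Theory*, 2004.

Yu. I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics*, 2, 1993.

I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. *The Annals of Statistics*, 50(1):225–251, 2022.

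N. Merhav and I. Sason. An integral representation of the logarithmic function with applications in information theory. *Entropy*, 22(1):51, 2020. arXiv:1912.05812.

K. R. Moon, K. Sricharan, K. Greenewald and A. O. Hero III. Ensemble estimation of information divergence. *Entropy*, 20(8):560, 2018. arXiv:1601.06884.

A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj and A. Gretton. MMD aggregated two-sample test. *Journal of Machine Learning Research*, 24, 2023.
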